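\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{result}{Result}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\lb}{\lambda_{\rm b}}
\newcommand{\lt}{\lambda_{\rm top}}
\newcommand{\vt}{v_{\rm top}}
\newcommand{\tb}{\theta_{\rm b}}
\newcommand{\tc}{\theta_{\rm crit}}

\title{PCA under sparse corruption: a short proof without replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adomaityte, Sicuro and Vivo used the replica method to predict the top eigenvalue, the top eigenvector statistics and the recovery threshold for a rank-one signal added to a weighted random graph of bounded degree. We give an elementary proof. Their recursive distributional equations are linear in the bias field, and a one-line variance bound reduces them to two scalar equations: one for the signal eigenvalue and one for the structural eigenvalue of the noise. The effect of the signal then follows from the secular equation. The same variance bound, applied after one random switching of the graph, identifies the top eigenpair of the noise. The proof covers every degree law of finite support, every bounded weight law and every centred signal of finite variance. It also corrects the predictions in two boundary cases.
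\end{abstract}

\section{Introduction}

A basic problem of high-dimensional inference is to estimate $x\in\R^N$ from
\begin{equation}\label{eq:A}
A=J+\frac{\theta}{N}xx^\intercal ,
\end{equation}
where $J$ is a symmetric noise matrix and $\theta\ge0$. Principal Component Analysis (PCA) answers with the top eigenvector of $A$. For dense noise, this vector correlates with $x$ once $\theta$ passes the BBP threshold \cite{BBP,BGN}.

Adomaityte, Sicuro and Vivo \cite{ASV} studied the case in which $J$ is the weighted adjacency matrix of a random graph with bounded degrees. They described the top eigenpair of $A$ by recursive distributional equations (RDEs), and obtained the threshold $\tc=1/(\sigma^2Q(\lambda_0))$. Here $\sigma^2$ is the variance of the signal, $Q$ is the mean Green function of the limiting tree, and $\lambda_0$ is the top eigenvalue of the noise, itself given by the RDEs at $\theta=0$. Their derivation uses functional integrals, a replica-symmetric ansatz and a continuation to zero replicas.

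We prove these results from one observation. In the recursion for the bias field, each of at most $\Delta-1$ independent inputs is multiplied by a factor smaller than $(\Delta-1)^{-1/2}$, where $\Delta$ is the maximal degree. Fluctuations therefore contract in mean square, and only the mean input survives. On the tree, this solves the RDEs. On the finite graph, a switching makes the inputs independent, and the same contraction determines the top eigenvector of the noise.

\subsection{Related works}

We know of no earlier rigorous proof of the results of Ref.~\cite{ASV}. Their case $\theta=0$ comes from the non-rigorous analyses of Refs.~\cite{KT,SVK}, and we prove it as well. Ref.~\cite{FAV} extends the replica calculation to sparse Wishart noise. Ref.~\cite{DFW} proves a BBP transition for sparse noise whose mean degree diverges.

Several of our tools are standard. The secular equation is used as in Ref.~\cite{BGN}. The closest rigorous work is Ref.~\cite{BGM}, which adds a spike with independent entries to a deterministic matrix and takes the spectrum of that matrix as given. Cavity recursions for sparse resolvents were justified in Ref.~\cite{BL}. Lemma~\ref{lem:bp} is a form of the exactness of the means in Gaussian belief propagation \cite{WF}. The extension of an RDE solution to a whole tree is from Ref.~\cite{AB}.

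The statement about the noise contains the lower half of Friedman's theorem on random regular graphs (take all weights equal to $-1$). That theorem has been proved by trace expansions \cite{Fr,Bo}, by a local law \cite{HY} and by the polynomial method \cite{CGTV}. We borrow tangles from Refs.~\cite{Fr,Bo} and local resampling from Refs.~\cite{BHY,HY}. Lemma~\ref{lem:deloc} combines the orientation bound of Ref.~\cite{Ha} with the principle that few short cycles force delocalisation \cite{BrL}. What we add is the reduction of the RDEs to scalar equations, and the resampling of a normalised matrix exponential in place of a resolvent. With this choice, estimates of order $o(1)$ suffice.

\subsection{Outline}

Section~\ref{sec:model} defines the model. Section~\ref{sec:results} states the results, and Section~\ref{sec:special} specialises them. Section~\ref{sec:concl} concludes. Appendix~\ref{app:A} solves the RDEs and treats the signal. Appendix~\ref{app:B} treats the noise, and Appendix~\ref{app:C} the random regular case.

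\section{The model}\label{sec:model}

Let $p_k$ be a law on $\{0,\dots,\Delta\}$ with $p_\Delta>0$ and mean $c$, and put $r_k=kp_k/c$. Draw $N$ independent degrees from $p_k$, conditioned to have an even sum, and then a uniform simple graph with these degrees. Give the edges independent weights with a compactly supported law $\varrho_W$, and let $\zeta>0$ be the largest modulus in its support. The noise $J$ is the weighted adjacency matrix. The $x_i$ are independent of $J$ and of each other, and are copies of a variable $X$ with $\E X=0$ and $\E X^2=\sigma^2\in(0,\infty)$.

We take $\Delta\ge2$ and set\footnote{If $\Delta=1$, then $J$ splits into blocks of size at most two and its top eigenvalue tends to $\zeta$. Appendix~\ref{app:A} then applies with $\lb=\zeta$, $\omega=\lambda$ and $D=0$, and Appendix~\ref{app:B} is not needed.}
\[
\lb=2\zeta\sqrt{\Delta-1}.
\]

\subsection{The top eigenvalue}

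Write $\lt$ for the top eigenvalue of $A$. The unknowns in the equations of Ref.~\cite{ASV} are two numbers $\lambda,q$ and the law of a pair $(\omega,h)$. Let $(\omega_l,h_l)$ be copies of this pair and let $W_l\sim\varrho_W$, with all inputs independent. The equations are
\begin{gather}
(\omega,h)\overset{\rm d}=\Big(\lambda-\sum_{l<k}\frac{W_l^2}{\omega_l},\ \theta qX+\sum_{l<k}\frac{W_lh_l}{\omega_l}\Big),\qquad k\sim r_k,\label{eq:rde}\\
\E U^2=1,\qquad \E[XU]=q,\label{eq:cond}
\end{gather}
where sums start at $l=1$ and
\[
\Omega=\lambda-\sum_{l\le k}\frac{W_l^2}{\omega_l},\qquad
U=\frac1\Omega\Big(\theta qX+\sum_{l\le k}\frac{W_lh_l}{\omega_l}\Big),\qquad k\sim p_k .
\]
By a \emph{solution} we mean one with $\lambda>\lb$, $\omega\ge\lambda/2$ and $\E h^2<\infty$. To understand these conditions, note that if $\omega>0$, its essential infimum $w$ satisfies $w=\lambda-(\Delta-1)\zeta^2/w$. This forces $\lambda\ge\lb$. The condition $\omega\ge\lambda/2$ selects the larger root, which is the stable branch used in Ref.~\cite{ASV}. On this branch the law of $\omega$ depends only on $\lambda$, and we define
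\[
Q(\lambda)=\E[1/\Omega].
\]

\subsection{Eigenvector of the top eigenvalue}

Let $\vt$ be a top eigenvector of $A$ with $\|\vt\|^2=N$. Its \emph{overlap} with the signal is $\langle x,\vt\rangle/N$. The densities $\varrho_{\rm top}$ and $\varrho_{\rm ov}$ are the expected empirical laws of $v_{{\rm top},i}$ and of $x_iv_{{\rm top},i}$. We describe both through the empirical law of the pairs $(x_i,v_{{\rm top},i})$. Convergence in the Wasserstein distance $\mathcal W_2$ means weak convergence together with convergence of second moments.

\section{Main results}\label{sec:results}

Let $\lambda_0$ be the largest $\lambda$ among solutions with $q=0$, and $\lambda_\theta$ the largest among solutions with $q\neq0$. Each is set to $\lb$ if there is no such solution. We show that these maxima exist. The value $\lambda_0$ does not depend on $\theta$; it is called $\lambda_{\theta=0}$ in Ref.~\cite{ASV}.

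\begin{result}[Top eigenvalue]\label{res:1}
As $N\to\infty$, the top eigenvalue of $J$ tends to $\lambda_0$, and for every $\theta\ge0$
\[
\lt\longrightarrow\lambda_*:=\max\{\lambda_0,\lambda_\theta\}.
\]
Both limits hold in $L^1$. In particular $\E\lt\to\lambda_*$.
\end{result}

\begin{result}[Eigenvector and overlap components]\label{res:2}
Suppose that a solution exists and that $\lambda_\theta\ne\lambda_0$. Then the solution with $\lambda=\lambda_*$ is unique up to $(q,h)\mapsto(-q,-h)$. With a suitable sign for $\vt$, the empirical law of $(x_i,v_{{\rm top},i})$ tends to the law of $(X,U)$ in $\mathcal W_2$, in probability. Hence $\varrho_{\rm top}$ and $\varrho_{\rm ov}$ tend weakly to the laws of $U$ and $XU$, and the overlap tends to $q$ in $L^1$.
\end{result}

\begin{result}[Recovery threshold]\label{res:3}
With $Q(\lb)\in(0,\infty]$ understood as a right limit, put
\[
\tb=\frac1{\sigma^2Q(\lb)},\qquad \tc=\frac1{\sigma^2Q(\lambda_0)} .
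\]
A solution with $q\ne0$ exists if and only if $\theta>\tb$, and then $\lambda_\theta$ is the unique root of $\theta\sigma^2Q(\lambda)=1$. Thus $\lambda_*=\lambda_0$ for $\theta\le\tc$, and $\lambda_*=\lambda_\theta>\lambda_0$ for $\theta>\tc$. In $L^1$,
\[
\frac{\langle x,\vt\rangle^2}{N^2}\longrightarrow
\begin{cases}
0,&\theta<\tc,\\[2pt]
q^2=-\dfrac{1}{\sigma^2\theta^2Q'(\lambda_\theta)}>0,&\theta>\tc .
\end{cases}
\]
\end{result}

\begin{remark}[Two corrections]
These are the results of Section III of Ref.~\cite{ASV}, with two necessary changes. First, the equations may have no solution, and the limit of $\lt$ is then $\lb$. Second, Ref.~\cite{ASV} asserts that the overlap also vanishes at $\theta=\tc$. This is false in general, as Appendix~\ref{app:C} shows. The assumption $\E W\neq0$ made there is not needed.
\end{remark}

\section{Special cases}\label{sec:special}

\subsection{The RR setup}

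\begin{result}[Random regular noise]\label{res:RR}
Let $p_k=\delta_{k,c}$ with $c\ge3$, let all weights be $1$, and put $\vartheta=\theta\sigma^2$. Then
\[
\lambda_0=c,\qquad \tb=\frac{c-2}{\sigma^2\sqrt{c-1}},\qquad \tc=\frac{c(c-2)}{\sigma^2(c-1)} .
\]
For $\theta>\tb$ with $\theta\ne\tc$, the matrix $A$ has an eigenpair whose eigenvalue and squared overlap tend to
\[
\lambda_\theta=\frac{c\sqrt{\vartheta^2+4}-(c-2)\vartheta}{2},\qquad
q^2=\frac{\sigma^2}{2}\Big(\frac{c\,\vartheta}{\sqrt{\vartheta^2+4}}-(c-2)\Big).
\]
It is the top eigenpair if $\theta>\tc$, and the second if $\theta<\tc$.
\end{result}

\subsection{The Poissonian setup}

Results \ref{res:1}--\ref{res:3} apply to truncated Poisson degrees with the exact function $Q$. We make no claim about the approximate closure for $Q$ proposed in Ref.~\cite{ASV}.

Convergence in $N$ can be very slow here. For $\Delta=20$ and unit weights we have $\lambda_0\ge\lb=2\sqrt{19}$, whatever the mean degree. This bound comes from subtrees in which every degree is maximal. At $c=4$ such subtrees are far too rare to appear at the size $N=2000$ simulated in Ref.~\cite{ASV}, so those simulations describe a pre-asymptotic regime. Related effects are discussed in Refs.~\cite{KT,DM}.

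\section{Conclusions and Outlook}\label{sec:concl}

The top eigenpair of $A$ is decided by two scalar equations: $\theta\sigma^2Q(\lambda)=1$ for the signal, and $D(\lambda)=1$ for the noise, with $D$ defined in Eq.~\eqref{eq:KH}. The largest root above $\lb$ is the limiting top eigenvalue, and PCA succeeds when the first equation supplies it. We have not determined the law of the overlap at $\theta=\tc$, nor the second eigenpair for fluctuating degrees.

\appendix
\section{Cavity derivation}\label{app:A}

We condition on the degrees. We use only that they are at most $\Delta$ and that their empirical law tends to $p_k$. The proof of Results \ref{res:1}--\ref{res:3} imports two standard facts about a uniform pairing of the half-edges.
\begin{itemize}
\item[(F1)] The pairing is simple with probability bounded away from zero, and is then a uniform simple graph \cite{Ja}.
\item[(F2)] The graph converges locally in probability to the Galton--Watson tree whose root has $k\sim p_k$ children and whose other vertices have $k-1$ children, $k\sim r_k$ \cite[Theorem 4.1]{vdH}.
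\end{itemize}
By (F1) we may work with the pairing. It suffices to prove convergence in probability, because $|\lt|\le\Delta\zeta+\theta\|x\|^2/N$, the squared overlap is at most $\|x\|^2/N$, and $\|x\|^2/N$ is uniformly integrable.

The weights and the marks $x_i$ are independent, so (F2) gives a law of large numbers. Let $\phi$ be a function of the marked ball of fixed radius, with $|\phi|\le C(1+\sum_jx_j^2)$. Then its average over vertices, or over half-edges, tends in probability to its mean on the tree.

Constants $C$ may depend on the model and on a compact range of $\lambda>\lb$. They do not depend on $N$, $s$ or $n$ unless a subscript says so. We write ``whp'' for ``with probability tending to one''.

\subsection{The recursion on a graph}

A half-edge $e$ has a vertex $[e]$, a partner $\bar e$ and a weight $W_e$. For a function $u$ on vertices we write $u_e=u_{[e]}$. The notation $a\in i$ means $[a]=i$, and $a\sim e$ means $[a]=[e]$ with $a\ne e$. The \emph{branch} at $e$ is the tree of non-backtracking walks from $[e]$ that do not start with $e$.

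Let $\lambda>\lb$ and $\kappa=(\lb/\lambda)^2<1$. The right side of
\begin{equation}\label{eq:omega}
\omega_e=\lambda-\sum_{a\sim e}\frac{W_a^2}{\omega_{\bar a}}
\end{equation}
preserves the range $[\lambda/2,\lambda]$ and is a $\kappa$-contraction there in the supremum norm. So Eq.~\eqref{eq:omega} has a unique solution in this range, on the graph or on the tree. The value $\omega_e$ is a function of the branch at $e$, and its first $n$ generations determine $\omega_e$ up to $O(\kappa^n)$. It is increasing and locally Lipschitz in $\lambda$.

For any field $h$ on half-edges, put
\[
\hat\omega_a=\frac{W_a^2}{\omega_{\bar a}},\qquad \hat h_a=\frac{W_ah_{\bar a}}{\omega_{\bar a}},\qquad \Omega_i=\lambda-\sum_{a\in i}\hat\omega_a .
\]
From $\omega\ge\lambda/2$ and $\Delta\le2(\Delta-1)$ we get
\begin{equation}\label{eq:small}
(\Delta-1)\,W_a^2/\omega_{\bar a}^2\le\kappa,\qquad \Omega_i\ge\lambda(1-\kappa).
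\end{equation}
In particular $Q$ is continuous and decreases strictly to $0$.

\begin{lem}\label{lem:bp}
For any $x\in\R^N$ and any field $h$, define
\[
u_i=\frac1{\Omega_i}\Big(x_i+\sum_{a\in i}\hat h_a\Big),\qquad R_e=h_e-x_e-\sum_{a\sim e}\hat h_a .
\]
Then $\|(\lambda-J)u-x\|\le C\|R\|$.
\end{lem}

\begin{proof}
Since $\Omega_e=\omega_e-\hat\omega_e$, we have
\[
u_e=\frac{\omega_{\bar e}h_e+W_eh_{\bar e}}{\omega_e\omega_{\bar e}-W_e^2}-\frac{R_e}{\Omega_e}.
\]
This and the same formula for $\bar e$ give $W_eu_{\bar e}-\hat\omega_eu_e=\hat h_e+O(|R_e|+|R_{\bar e}|)$. Summed over $e\in i$, the left side is $(Ju)_i-(\lambda-\Omega_i)u_i$, and the main term on the right is $\Omega_iu_i-x_i$.
\end{proof}

\subsection{Solution of the distributional equations}

Let $T$ be a branch of the limiting tree, with its weights and marks. The $k-1$ subtrees $T_l$ below its root are independent copies of $T$. For a square-integrable $z=z(T)$, put $\hat z_l=W_lz(T_l)/\omega(T_l)$ and $\mathcal Bz=\sum_{l<k}(\hat z_l-\E\hat z)$. The summands are independent and centred, so Eq.~\eqref{eq:small} gives the variance bound
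\begin{equation}\label{eq:var}
\E\Big|\sum_{l<k}(\hat z_l-\E\hat z)\Big|^2\le(\Delta-1)\,\E|\hat z|^2\le\kappa\,\E|z|^2 .
\end{equation}
Thus $\|\mathcal B\|\le\sqrt\kappa$, and we may define
\begin{equation}\label{eq:KH}
K=(1-\mathcal B)^{-1}X,\qquad H=(1-\mathcal B)^{-1}(k-1),\qquad D(\lambda)=\E\hat H .
\end{equation}
The partial sums of the two Neumann series start from $K^0=H^0=0$ and obey
\begin{equation}\label{eq:iter}
K^{s+1}_e=x_e+\sum_{a\sim e}\hat K^s_a,\qquad
H^{s+1}_e=\sum_{a\sim e}\big(\hat H^s_a-D_s+1\big),
\end{equation}
where $D_s(\lambda)=\E\hat H^s$ is the mean on the tree. Here $\E\hat K^s=0$, because $K^s$ is linear in the centred marks. The partial sums converge in $L^2$ at rate $\kappa^{s/2}$. For fixed $s$, the field $H^s$ is bounded and locally Lipschitz in $\lambda$. Hence $D$ is continuous, and $D(\lambda)\to0$ as $\lambda\to\infty$.

At the root of the full tree, put
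\[
Y=\frac1\Omega\Big(X+\sum_{l\le k}\hat K_l\Big),\qquad Z=\frac1\Omega\sum_{l\le k}\hat H_l ,
\]
and define $Y^s,Z^s$ from $K^s,H^s$ in the same way. Eq.~\eqref{eq:iter} defines all the quantities indexed by $s$ on the finite graph too. The law of large numbers applies to them, since $\omega$ is a uniform limit of local functions.

\begin{lem}\label{lem:rde}
The solutions of Eqs.~\eqref{eq:rde}--\eqref{eq:cond} are exactly the laws of $(\omega(T),\,\theta qK+MH)$, where the numbers $\lambda,q,M$ satisfy
\[
q\big(1-\theta\sigma^2Q(\lambda)\big)=0,\qquad M\big(1-D(\lambda)\big)=0,\qquad \theta^2q^2\,\E Y^2+M^2\,\E Z^2=1 .
\]
For such a solution $U=\theta qY+MZ$. Moreover $\E Y^2>0$, and $\E Z^2>0$ if $D(\lambda)=1$.
\end{lem}

\begin{proof}
Given a solution, put independent copies of $(\omega,h)$ on generation $s$ of $T$ and propagate them to the root. The resulting laws are consistent in $s$. Kolmogorov's theorem gives fields on all of $T$ such that the decorated subtrees $T_l$ are independent copies of the whole. By contraction, $\omega=\omega(T)$.

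Let $M=\E\hat h$ and $z=h-\theta qK-MH$. Then $z=\sum_{l<k}(\hat z_l-\E\hat z)$, so $z=0$ by Eq.~\eqref{eq:var}. Taking the mean of $\hat h$ gives $M=MD$. Since $\E[XY]=\sigma^2Q$ and $\E[XZ]=\E[YZ]=0$, Eq.~\eqref{eq:cond} becomes the other two conditions. The converse follows by substitution. The last claims follow from $\E[XY]>0$ and $\E[\Omega Z]=cD$.
\end{proof}

So $\lambda_0$ is the largest root of $D=1$ above $\lb$, and $\lambda_\theta$ is the root of $\theta\sigma^2Q=1$, whenever these roots exist. This proves all the statements on existence and uniqueness in Section~\ref{sec:results}.

\subsection{Top eigenvalue, eigenvector and overlap}

Let $t_1\ge t_2\ge\cdots$ be the eigenvalues of $J$, and let $\psi_1$ be a unit eigenvector for $t_1$. The following is proved in Appendix~\ref{app:B}.

\begin{prop}\label{prop:noise}
We have $t_1\to\lambda_0$ in probability. If $\lambda_0>\lb$, then $t_1-t_2\ge1/\log^2N$ whp. In that case, with a suitable sign, the empirical law of $(x_i,\sqrt N\psi_{1,i})$ tends in $\mathcal W_2$, in probability, to the law of $(X,Z/\sqrt{\E Z^2})$ at $\lambda=\lambda_0$.
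\end{prop}

\begin{proof}[Proof of Results \ref{res:1}--\ref{res:3}]
Let $G(\lambda)=(\lambda-J)^{-1}$ and $F(\lambda)=\langle x,G(\lambda)x\rangle/N$. Fix $\lambda>\lambda_0$, so that $\|G(\lambda)\|\le C$ whp. Lemma~\ref{lem:bp} with $h=K^s$ has $u=Y^s$ and $R=K^s-K^{s+1}$. Therefore
\[
\|Gx-Y^s\|^2/N\le C\kappa^s+o_P(1).
\]
Let $N\to\infty$ and then $s\to\infty$. The empirical law of $(x_i,(Gx)_i)$ tends to the law of $(X,Y)$ in $\mathcal W_2$. In particular,
\begin{equation}\label{eq:F}
F(\lambda)\to\sigma^2Q(\lambda),\qquad -F'(\lambda)=\|Gx\|^2/N\to\E Y^2 .
\end{equation}
Since $F''$ is locally bounded whp, Taylor's formula passes to the limit and gives $\E Y^2=-\sigma^2Q'(\lambda)$.

\emph{The eigenvalue.} A number $\lambda$ outside the spectrum of $J$ is an eigenvalue of $A$ exactly when $\theta F(\lambda)=1$, and its eigenvector is then $G(\lambda)x$. The function $F$ decreases to $0$ on $(t_1,\infty)$, and $\lt\ge t_1$. So Eq.~\eqref{eq:F} gives $\lt\to\max\{\lambda_0,\lambda_\theta\}$.

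\emph{Above the threshold.} If $\theta>\tc$, then $\vt$ is a multiple of $G(\lt)x$ whp, and $\|G(\lt)-G(\lambda_\theta)\|\to0$. So the empirical law of $(x_i,v_{{\rm top},i})$ tends to the law of $(X,Y/\sqrt{\E Y^2})$. By Lemma~\ref{lem:rde} with $M=0$, this is the law of $(X,U)$, and $q^2=1/(\theta^2\E Y^2)$.

\emph{Below the threshold.} Let $\theta<\theta'<\tc$. Using $\vt$ as a test vector at strength $\theta'$ gives
\[
(\theta'-\theta)\,\langle x,\vt\rangle^2/N^2\le\lt(\theta')-\lt(\theta)\to0 .
\]
So the overlap vanishes.

It remains to identify $\vt$ when $\theta<\tc$ and $\lambda_0>\lb$. The unit vector $u=\vt/\sqrt N$ satisfies $(\lt-J)u=o_P(1)\,x/\sqrt N$. Let $\Pi$ project on the eigenvalues of $J$ above $\lb+\epsilon$, where $\lb+\epsilon<\lambda_0$. On the kernel of $\Pi$, the operator $\lt-J$ is bounded below by a positive constant whp, so $(1-\Pi)u\to0$. On the orthogonal complement of $\psi_1$ in the range of $\Pi$, it is at least $1/\log^2N$ whp. Also $\E[\|\Pi x\|^2\mid J]=\sigma^2\Tr\Pi\le\sigma^2N^{1-2\alpha}$ whp, by Lemma~\ref{lem:deloc} below. Hence $u=\pm\psi_1+o_P(1)$. Proposition~\ref{prop:noise} and Lemma~\ref{lem:rde} with $q=0$ finish the proof.
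\end{proof}

\section{The top eigenpair of the noise}\label{app:B}

\subsection{Lower bound}

Fix $n$ and $\epsilon>0$. By (F2), whp the graph contains a ball of radius $n$ of the $\Delta$-regular tree in which every weight has modulus at least $\zeta-\epsilon$. Signs on a tree are removed by conjugating with a diagonal sign matrix. The top eigenvalue of the unweighted ball tends to $2\sqrt{\Delta-1}$ as $n\to\infty$. Hence $t_1\ge\lb-o_P(1)$.

Now suppose $D(\lambda)=1$. Apply Lemma~\ref{lem:bp} with $x=0$ and $h=H^s$. Then $u=Z^s$ and $R_e=H^s_e-H^{s+1}_e+(k_e-1)(1-D_s)$, so
\[
\|(\lambda-J)Z^s\|^2/N\le C\kappa^s+o_P(1).
\]
Since $\E Z^2>0$, the matrix $J$ has an eigenvalue within $o_P(1)$ of $\lambda$. Altogether, $t_1\ge\lambda_0-o_P(1)$.

\subsection{Upper bound and eigenvector}

We replace the top eigenvector by a smooth substitute that is stable under small changes of the graph. Fix $\epsilon>0$. Put $\lambda_-=\lb+3\epsilon$ and $\beta=\log^2N$, and from now on let $\kappa=(\lb/\lambda_-)^2$. Define
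\[
\Lambda=\max\Big\{\lambda_-,\ \frac1{2\beta}\log\Tr e^{2\beta J}\Big\},\qquad f(t)=e^{\beta(t-\Lambda)},\qquad V=f(J).
\]
Then $t_1\le\Lambda\le\max\{\lambda_-,t_1+o(1)\}$. The Hilbert--Schmidt norm satisfies $\|V\|_\HS\le1$, with equality if $t_1\ge\lambda_-$. Also $\|(\Lambda-J)V\|_\HS=o(1)$, because $f(t)\le1/N$ for $t\le\Lambda-1/\log N$.

Evaluate all cavity quantities at $\lambda=\Lambda$. Write $\delta_i$ for the basis vectors and $\av$ for the average over half-edges. Define the $\R^N$-valued fields
\[
v_i=\sqrt N\,V\delta_i,\qquad \eta_i=\sqrt N\,V(\Lambda-J)\delta_i,\qquad h_e=\omega_ev_e-W_ev_{\bar e},\qquad M=\av\hat h .
\]
The mean squares of $v$ and $h$ are bounded, so $\|M\|\le C$. The mean square of $\eta$ is $o(1)$. Since $\hat h_a=W_av_{\bar a}-\hat\omega_av_a$, we have the identities
\begin{equation}\label{eq:id}
h_e=\sum_{a\sim e}\hat h_a+\eta_e,\qquad \Omega_iv_i=\sum_{a\in i}\hat h_a+\eta_i .
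\end{equation}
The next lemma is the finite-graph version of the identity $h=MH$ in Lemma~\ref{lem:rde}.

\begin{lem}\label{lem:key}
Let $z^s_e=h_e-H^s_eM$ and $\mathcal E_s=\limsup_N\E\av\|z^s\|^2$. Then $\mathcal E_{s+1}\le\kappa\,\mathcal E_s$. Hence $\mathcal E_s\le C\kappa^s$.
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
The law of large numbers holds uniformly on compact ranges of $\lambda$, by the Lipschitz bound. Thus
\begin{equation}\label{eq:Ds}
\av\hat H^s-D_s(\Lambda)\to0\quad\text{in probability}.
\end{equation}
Since $\av\hat z^s=(1-\av\hat H^s)M$, Lemma~\ref{lem:key} with $s\to\infty$ gives the first statement below. With the second identity in Eq.~\eqref{eq:id}, it gives the second:
\begin{equation}\label{eq:two}
\E\|(1-D(\Lambda))M\|^2\to0,\qquad
\limsup_N\E\big\|V-N^{-1/2}Z^sM^\intercal\big\|_\HS^2\le C\kappa^s .
\end{equation}

Choose any $\lambda_->\lambda_0$. Then $|1-D|$ is bounded away from zero on $[\lambda_-,\infty)$, so $\E\|M\|^2\to0$. Since $Z^s$ is bounded for each $s$, it follows that $\E\|V\|_\HS^2\to0$. Therefore $t_1<\lambda_-$ whp. With the lower bound, $t_1\to\lambda_0$.

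If $\lambda_0>\lb$, choose instead $\lambda_-<\lambda_0$. Then $\Lambda\to\lambda_0$, and $\|V\|_\HS=1$ whp. By Eq.~\eqref{eq:two}, $V$ is within $o_P(1)$ of a rank-one matrix in Hilbert--Schmidt norm. Hence $f(t_1)\to1$ and $f(t_2)\to0$, so $\beta(t_1-t_2)\to\infty$. Applying Eq.~\eqref{eq:two} to $V\psi_1=f(t_1)\psi_1$ shows that $\psi_1$ is arbitrarily close to a multiple of $Z^s$ when $s$ is large. The law of large numbers for $(x_i,Z^s_i)$ completes the proof.
\end{proof}

\subsection{Delocalisation and stability}

Let $L=\lfloor\frac1{50}\log_\Delta N\rfloor$. A \emph{tangle} is a subgraph that has at most $5L$ edges and has more edges than vertices. A minimal tangle is connected and has minimum degree at least two. Let $\Pi$ project on the eigenvalues of $J$ above $\lb+\epsilon$.

\begin{lem}\label{lem:deloc}
A given ball of radius $d\le6L$ contains a cycle with probability $O(\Delta^{2d}/N)$. The graph is tangle-free whp. There is $\alpha>0$ such that, for large $N$, every tangle-free graph has $\|\Pi\delta_i\|\le N^{-\alpha}$ for all $i$.
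\end{lem}

\begin{proof}
Exposing the ball takes $O(\Delta^d)$ pairings, and each closes a cycle with conditional probability $O(\Delta^d/N)$. This gives the first claim, and shows that two cycles are closed with probability $O(\Delta^{4d}/N^2)$. A union bound with $d=5L$ gives the second claim.

In a tangle-free graph, a ball of radius $L$ has at most one cycle. Its edges can therefore be oriented with all out-degrees at most one. Put $\gamma=\sqrt{\Delta-1}$ and sum $2|u_iu_j|\le\gamma u_i^2+u_j^2/\gamma$ over the arcs $i\to j$. Each $u_i^2$ receives a coefficient of at most $2\gamma$, so the restriction of $J$ to the ball has norm at most $\lb$. Thus $(\lb+\epsilon)^L\|\Pi\delta_i\|\le\|J^L\delta_i\|\le\lb^L$.
\end{proof}

Since $f\le e^{-2\beta\epsilon}$ below $\lb+\epsilon$, a tangle-free graph also has
\begin{equation}\label{eq:deloc}
\|V\delta_i\|\le N^{-\alpha}\|V\|+e^{-2\beta\epsilon}.
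\end{equation}
Primes will denote quantities built from a second weighted graph $J'$.

\begin{lem}\label{lem:stab}
Let $J$ and $J'$ be tangle-free, and let $\Xi=J'-J$ be supported on $S\times S$ with $|S|\le4\Delta$. Then, uniformly, $\Lambda'-\Lambda=o(1)$ and $\|V'-V\|_\HS=o(1)$. For every $y\in\R^N$,
\[
\|(V'-V)y\|\le C\|y\|\sum_{i\in S}\|V'\delta_i\|+o(1)\|Vy\|+o(N^{-1})\|y\| .
\]
\end{lem}

\begin{proof}
Take orthonormal eigenpairs $(t,\psi)$ of $J$ and $(t',\psi')$ of $J'$. Let $f[t,t']$ be the difference quotient of $f$, equal to the derivative when $t=t'$. Then
\begin{equation}\label{eq:dd}
\langle\psi',(f(J')-V)\psi\rangle=f[t,t']\,\langle\psi',\Xi\psi\rangle,\qquad 0\le f[t,t']\le\beta\big(f(t)+f(t')\big).
\end{equation}
The bound \eqref{eq:deloc} holds for $f(J')$ as well, so
\[
\|f(J')-V\|_\HS\le\beta\big(\|f(J')\Xi\|_\HS+\|\Xi V\|_\HS\big)\le C\beta N^{-\alpha}\big(1+\|f(J')\|_\HS\big).
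\]
Since $\|V\|_\HS\le1$, the left side is $o(1)$. By the definitions of $\Lambda'$ and $\Lambda$,
\[
e^{\beta(\Lambda'-\Lambda)}=\max\{f(\lambda_-),\|f(J')\|_\HS\}=\max\{f(\lambda_-),\|V\|_\HS\}+o(1)=1+o(1).
\]
Thus $f(J')=(1+o(1))V'$, and the first two claims follow.

For $t\le\lb+\epsilon$ we have the better bound $f[t,t']\le f(t')/\epsilon+\beta e^{-\beta\epsilon}$. To see this, treat $t'\ge\Lambda-\epsilon$ and $t'<\Lambda-\epsilon$ separately. For $t>\lb+\epsilon$ we use Eq.~\eqref{eq:dd} and Lemma~\ref{lem:deloc}. By Cauchy--Schwarz on each range, for every vertex $j$,
\[
\sum_\psi f[t,t']\,|\psi_j\langle\psi,y\rangle|\le\big(f(t')/\epsilon+\beta e^{-\beta\epsilon}\big)\|y\|+\beta N^{-\alpha}\big(f(t')\|y\|+\|Vy\|\big).
\]
Multiply by $|\psi'_i\,\Xi_{ij}|$, take the $\ell^2$ norm over $\psi'$, and sum over $i,j\in S$. By Eq.~\eqref{eq:dd}, this gives the stated bound for $\|(f(J')-V)y\|$. It passes to $V'$ because $f(J')=(1+o(1))V'$.
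\end{proof}

\subsection{The switching: proof of Lemma~\ref{lem:key}}

Draw half-edges $e,b_1,\dots,b_{\Delta-1}$ uniformly, independently of each other and of $J$. Let $a_1,\dots,a_{k-1}$ be the other half-edges at $[e]$. Relabel the weighted pairing by the product of the transpositions $(a_l\,b_l)$, $l<k$, and call the result $J'$. This permutation depends only on $(e,b)$. Hence \emph{$J'$ has the law of $J$ and is independent of $(e,b)$}.

We will use the following consequence. If $\phi_i\ge0$ are functions of $J$, then
\begin{equation}\label{eq:avg}
\E\sum_{i\text{ within distance $d$ of $[e]$ or of some $[b_l]$}}\phi_i\le\frac{C_d}N\,\E\sum_i\phi_i .
\end{equation}
The same holds for functions of $J'$, with distances taken in $J'$.

Fix $s$ and $n\ge s+2$. Let $\mathcal G$ be the event that, in $J$:
\begin{enumerate}
\item[(i)] there is no tangle;
\item[(ii)] the ball of radius $n+2$ about $[e]$ is a tree;
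\item[(iii)] the balls of radius $6L$ about the $[b_l]$ are trees, disjoint from each other and from the ball of radius $6L$ about $[e]$.
\end{enumerate}

\paragraph{Step 1: the complement of $\mathcal G$ is negligible.}
Given $(J,e)$, condition (iii) fails with probability at most $C(N_{\rm cyc}+\Delta^{12L})/N$. Here $N_{\rm cyc}$ counts the balls of radius $6L$ that contain a cycle. This bound depends only on $J$, and has mean $o(1)$ by Lemma~\ref{lem:deloc}. Since $\av\|h\|^2\le C$, failure of (i) or (iii) contributes $o(1)$ to $\E\|h_e\|^2$.

Condition (ii) fails with probability $O_n(1/N)$. On (i) we have $\|h_e\|^2\le CN^{1-2\alpha}$ by Eq.~\eqref{eq:deloc}, so this failure also contributes $o(1)$. As $H^{s+1}_eM$ is bounded,
\begin{equation}\label{eq:bad}
\E\big[\|z^{s+1}_e\|^2;\mathcal G^c\big]\to0 .
\end{equation}

\paragraph{Step 2: the switch changes little globally.}
Work on $\mathcal G$. The edges $a_l\bar a_l$ and $b_l\bar b_l$ are replaced by $b_l\bar a_l$ and $a_l\bar b_l$. Suppose that a minimal tangle of $J'$ used a new edge. Walk along that edge into $[b_l]$ or $[\bar b_l]$, and continue inside the tangle without backtracking. By (iii), the walk descends a tree for more than $5L$ steps, which is impossible. So $J'$ is tangle-free, and Lemma~\ref{lem:stab} applies with $S$ the set of endpoints of the switched edges.

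Moreover $M'-M=o(1)$. Indeed, $M$ is the average of $(W_a-\hat\omega_a)v_a$, and both $\|V'-V\|_\HS$ and $\Lambda'-\Lambda$ are $o(1)$. For each $d$, all but $O_d(1)$ branches keep their first $d$ generations.

\paragraph{Step 3: each branch carries its field with it.}
Still on $\mathcal G$, fix $l<k$ and write $a=a_l$, $b=b_l$. Count $[\bar a]$ as generation $1$ of the branch at $\bar a$. The first $n+1$ generations form a tree, which the switch moves intact from $[a]$ to $[b]$. Hence
\begin{equation}\label{eq:loc}
|\hat\omega_a-\hat\omega'_b|+|\hat H^s_a-\hat H'^{\,s}_b|\le C_s\kappa^n+o(1).
\end{equation}

For a vertex $i$ in the first $n$ generations, consider the path from $i$ to $[a]$. Let $g_i$ be the product of $W_{e'}/\omega_{e'}$ over the half-edges $e'$ by which this path leaves its vertices. Put $g_i=0$ elsewhere. Eq.~\eqref{eq:omega} gives
\[
(\Lambda-J)g+y=W_a\delta_{[\bar a]}-\hat\omega_a\delta_{[a]},\qquad
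(\Lambda-J')g+y=W_a\delta_{[\bar a]}-\hat\omega_a\delta_{[b]},
\]
with the \emph{same} vector $y$, supported on generations $n$ and $n+1$. By Eq.~\eqref{eq:small}, $\|y\|^2\le C\kappa^n$. Apply $\sqrt NV$ to the first identity and $\sqrt NV'$ to the second, and subtract:
\[
\hat h_a-\hat h'_b=\sum_ig_i\big(\eta_i-\eta'_i+(\Lambda'-\Lambda)v'_i\big)+\sqrt N(V-V')y+(\hat\omega'_b-\hat\omega_a)v'_b .
\]

We bound each term in mean square on $\mathcal G$, using Eq.~\eqref{eq:avg}. The first is $o(1)$. The second is at most $C\kappa^n+o(1)$ by Lemma~\ref{lem:stab}. Its constant does not depend on $n$, because in $J'$ the set $S$ lies within distance one of $[e]$ and the $[b_l]$. The third is controlled by Eq.~\eqref{eq:loc}. Therefore
\begin{equation}\label{eq:swap}
\limsup_N\E\big[\|\hat h_a-\hat h'_b\|^2;\mathcal G\big]\le C_s\kappa^n .
\end{equation}

\paragraph{Step 4: contraction.}
By Eqs.~\eqref{eq:iter} and \eqref{eq:id},
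\[
z^{s+1}_e=\sum_{l<k}\Big(\hat h_{a_l}-\big(\hat H^s_{a_l}-D_s(\Lambda)+1\big)M\Big)+\eta_e .
\]
On $\mathcal G$ we replace $\hat h_{a_l}$, $\hat H^s_{a_l}$, $M$ and $D_s(\Lambda)$ by $\hat h'_{b_l}$, $\hat H'^{\,s}_{b_l}$, $M'$ and $\av\hat H'^{\,s}$. By Eqs.~\eqref{eq:swap}, \eqref{eq:loc}, Step 2 and Eq.~\eqref{eq:Ds}, the error has mean square at most $C_s\kappa^n+o(1)$. What remains is
\[
\sum_{l<k}\big(\hat z'^{\,s}_{b_l}-\av\hat z'^{\,s}\big).
\]
Given $J'$ and $e$, these summands are independent and centred. The variance bound \eqref{eq:var} applies, and $J'$ has the law of $J$. So the sum has mean square at most $\kappa\,\E\av\|z^s\|^2$. With Eq.~\eqref{eq:bad},
\[
\sqrt{\mathcal E_{s+1}}\le\sqrt{\kappa\,\mathcal E_s}+C_s\kappa^{n/2}.
\]
Letting $n\to\infty$ proves the lemma. \qed

\section{Explicit results in the RR model}\label{app:C}

\begin{proof}[Proof of Result~\ref{res:RR}]
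Here $\omega$ is the larger root of $\lambda=\omega+(c-1)/\omega$. We have $1/Q=\omega-1/\omega$, $H=c-1$ and $D=(c-1)/\omega$. So $D=1$ means $\omega=c-1$, that is, $\lambda_0=c$. The values $\omega=\sqrt{c-1}$ and $\omega=c-1$ give $\tb$ and $\tc$. Solving $\omega-1/\omega=\vartheta$ gives $\lambda_\theta$. Differentiating $\theta\sigma^2Q(\lambda_\theta)=1$ shows that $-1/(\sigma^2\theta^2Q'(\lambda_\theta))=\mathrm d\lambda_\theta/\mathrm d\theta$, which is the stated $q^2$.

For the second eigenpair we quote Friedman's theorem \cite{Fr,Bo}: a uniform $c$-regular graph with fixed $c\ge3$ has $t_2\le2\sqrt{c-1}+o_P(1)$. Then $G(\lambda)$ is bounded whp for each $\lambda\in(\lb,c)$, which is all that the proof of Eq.~\eqref{eq:F} requires. If $\tb<\theta<\tc$, the equation $\theta F=1$ therefore has a root at $\lambda_\theta+o_P(1)$, between $t_2$ and $t_1$. By interlacing, it is the second eigenvalue of $A$. Its eigenvector is $Gx$, so its squared overlap tends to $q^2$ as before.
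\end{proof}

\paragraph{The critical point.}
In the same model, take standard Gaussian $x_i$ and $\theta=\tc$. We show that the overlap does not tend to zero. Put $\mu=c+N^{-1/2}$ and $\xi=N^{-1/2}\sum_ix_i$. Separating the constant eigenvector gives $F(\mu)=\xi^2N^{-1/2}+F_\perp$, where $\xi$ is a standard Gaussian independent of $J$ and $F_\perp$.

Closed walks at the root of the regular tree project injectively to closed walks at any vertex of the graph. Hence $\Tr G(\mu)/N\ge Q(\mu)=1/\theta-O(N^{-1/2})$. By Friedman's theorem, whp the variance of $F_\perp$ given $J$ is $O(1/N)$. So there is a constant $B>0$ such that $F_\perp\ge1/\theta-BN^{-1/2}$ with probability at least $1/2$.

If also $B<\xi^2<2B$, then $\theta F(\mu)>1$, so $\lt>\mu$. It follows that $\|G(\lt)x\|^2/N\le2B+C$, outside an event of vanishing probability. The squared overlap equals $N/(\theta^2\|G(\lt)x\|^2)$. It is therefore bounded away from zero with probability bounded away from zero.

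\end{document}
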